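# Dendritic charge and the reset voltage of integrate-and-fire neurons: a sharp, morphology-independent bound for a unique firing rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended point neuron of Aspart, Ladenbauer and Obermayer reproduces the subthreshold response of a ball-and-stick neuron to synaptic currents and electric fields. It represents the charge left in the dendrite after a spike by an elevated reset voltage. We ask whether this substitution preserves the qualitative dynamics. We consider a leaky integrate-and-fire soma with threshold $V_T$, reset $V_r$ and a refractory clamp of positive duration, attached to an arbitrary finite passive tree and driven by bounded additive input. For constant suprathreshold input, all solutions converge exponentially to the same tonic firing pattern. For periodic input, the firing rate exists and is independent of the initial state whenever the peak-to-peak drive, expressed as a voltage, is at most $V_T-V_r$. This bound is sharp for every morphology: any larger bound admits a specially shaped periodic drive with chaotic spike trains and a whole interval of firing rates. Consequently, the point model needs an elevated reset to match the tonic rate, yet every elevated reset admits chaotic firing under some periodic field for which the ball-and-stick neuron has a unique rate.

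## Author Summary

A spike resets the soma but leaves the dendrite charged, so each interspike interval depends on all earlier spikes. One might expect this memory to support several firing patterns under the same stimulus. For a leaky integrate-and-fire soma with a passive dendrite, we determine how strongly a periodic stimulus must vary before different firing rates can coexist. In the right units, the answer is the same for every dendrite. Replacing the dendritic charge by a higher reset voltage can correct the mean rate, but it lowers this critical amplitude.

## Introduction

Aspart, Ladenbauer and Obermayer [1] derived input filters and a field-equivalent current with which a leaky integrate-and-fire (LIF) point neuron has exactly the subthreshold somatic voltage of a ball-and-stick (BS) neuron. One component of their extended point (eP) model is chosen rather than derived. To imitate the depolarization remaining in the cable, they raise the reset to $V_r'=(V_r+V_T)/2$, and they suggest tuning it further. Does dendritic charge really act like a higher reset?

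For point neurons, the firing rate under periodic input is well understood through circle maps. In particular, it is unique when the drive stays above the reset level [2, 3], and this extends to ergodic forcing [4]. With a second variable, uniqueness has been proved in one model of threshold modulation [5], while threshold fatigue can produce chaos [6].

Less is known with a dendrite. Bressloff [7] showed that a purely somatic reset makes the voltage depend on the whole firing history, and derived a firing map for two compartments. Schwemmer and Lewis [8] and Saparov and Schwemmer [9] constructed return maps for somata with an imposed spike waveform, which can make rest and firing bistable. Svensson and Coombes [10] analyzed the linear stability of mode-locked states of an active soma on a compartmental tree. Field effects have also been studied in a two-compartment reduction [11]. We know of no earlier theorem giving global convergence, or a unique rate under forcing, for a clamped LIF soma on a full cable or a general tree.

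Here we prove both for all finite passive trees, and we find the optimal amplitude bound for the second. We then show that the tonic rate and this bound require different reset voltages in the eP model.

## Results

We treat constant drive first, then time-varying drive, and finally compare the BS and eP models. All proofs are in Methods.

### Models

A *passive cell* is a lumped soma of capacitance $C_s>0$ attached to a finite tree of uniform passive cable segments with sealed ends. Capacitances and conductances are positive and may differ between segments. The tree may be empty, which gives a point neuron. Synaptic currents and the field enter additively, as in [1].

When the somatic voltage $V$ reaches $V_T$, it is set to $V_r<V_T$ and clamped there for a time $T_{\rm ref}>0$. The dendrite keeps evolving. An initial state is any square-integrable voltage profile with $V<V_T$. We write $t_n$ for the spike times and $N(s,t]$ for the number of spikes in $(s,t]$.

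Let $\tau$ be the slowest time constant of the cell. Let $H(t)$ be the somatic voltage of a reference solution with spiking switched off, chosen constant or periodic if the input is. We define the *drive*

$$F=\tau H'+H,\qquad \operatorname{osc}F=\sup F-\inf F,$$

and assume that it is bounded and continuous. For the BS model, $\tau=C_s/G_s$, where $G_s$ is the somatic leak conductance. In the notation of [1],

$$G_sF=L_s*I_s+L_d*I_d+I_E,$$

which is the total input current of the eP model. Thus the eP model is the point neuron with the same $\tau$, $F$, $V_T$ and $T_{\rm ref}$, but with a reset $V_r'<V_T$.

### Constant drive and the rate-matching reset

**Theorem 1.** *Consider a passive cell with constant drive $F>V_T$.*

*(a) There is a number $T^*>0$ such that, from every initial state,*

$$t_{n+1}-t_n=T_{\rm ref}+T^*+O(e^{-t_n/\tau}).$$

*The somatic voltage between spikes converges to a waveform that is independent of the initial state.*

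*(b) If the tree is not empty, the unique reset $V_r^*(F)$ that gives the point neuron the same rate satisfies $V_r<V_r^*(F)<V_T$.*

*(c) For the BS model, $V_r^*(F)\to V_T-q\,(V_T-V_r)$ as $F\downarrow V_T$, where*

$$q=\frac1{\ell+L}\Big(\ell+\frac{2\lambda^2}{L}\sum_{j\ge0}\frac{1-e^{-b_jT_{\rm ref}/\tau}}{b_j}\Big),\qquad b_j=1+\frac{(j+\frac12)^2\pi^2\lambda^2}{L^2}.$$

Here $L$ is the cable length, $\lambda=\sqrt{g_i/g_m}$ and $\ell=C_s/c_m$. As in [1], $c_m$, $g_m$ and $g_i$ are the membrane capacitance, membrane conductance and axial conductance of a cable of unit length.

The default parameters of [1] have $V_r=0$ and $V_T=10$ mV and give $q\approx0.35$. The matching reset at low rates is therefore about 6.5 mV, rather than 5 mV. This is consistent with the underestimated eP rates reported there for noisy input.

### A unique firing rate under time-varying drive

**Theorem 2.** *Consider a passive cell with*

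$$\operatorname{osc}F\le V_T-V_r. \tag{1}$$

*Let $\tilde N$ count the spikes of any solution with drive $F$. Let $N$ count those of any solution with drive $F+\varepsilon$, where $\varepsilon\ge0$ is constant. Then there is a constant $b$ such that*

$$\tilde N(s,t]\le N(s,t]+b\qquad\text{for all }0\le s<t.$$

*If $F$ is also periodic, the rate $\lim_{t\to\infty} N(0,t]/t$ exists, is independent of the initial state, and is nondecreasing in $\varepsilon$.*

Taking $\varepsilon=0$ shows that the spike counts of two copies of the cell never drift apart. The theorem places no restriction on the mean drive, the stimulus frequency or the firing rate. It also allows trajectories that graze the threshold.

For the BS model with constant synaptic currents and field $E_1\sin\omega t$, condition (1) reads $2|B(\omega)|\le G_s(V_T-V_r)$. Here $B$ is the complex amplitude of the equivalent current derived in [1]:

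$$B(\omega)=E_1g_i\,\frac{\operatorname{sech}(zL)-1}{1+\tanh(zL)/(\ell z)},\qquad z=\frac{\sqrt{1+i\omega\tau}}{\lambda}. \tag{2}$$

With the default parameters, $G_s(V_T-V_r)\approx1.12$ pA. The condition then allows field amplitudes up to about 3 V/m at 40 Hz, 2 V/m at 100 Hz and 1.15 V/m at 1 kHz. These exceed the 1 V/m quoted in [1] for transcranial stimulation.

### The bound is sharp for every morphology

**Theorem 3.** *For every passive cell and every $a>V_T-V_r$, there is a smooth drive $F$ of some period $P$, with $\operatorname{osc}F<a$, that has the following property. For each sequence $k_1,k_2,\ldots\in\{1,2\}$, some solution has spike times satisfying*

$$|t_{n+1}-(k_1+\dots+k_n)P|<T_{\rm ref}\qquad\text{for all }n\ge0.$$

*In particular, every rate in $[1/(2P),1/P]$ occurs, and some solutions have no rate.*

We call firing *chaotic* when all such sequences are realized.

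### No reset voltage reproduces both properties

**Corollary.** *Consider the BS model and its eP model with reset $V_r'$.*

*(a) If $V_r'\le V_r$, the eP rate is strictly below the BS rate at every constant drive $F>V_T$.*

*(b) If $V_r'>V_r$, there are a constant synaptic current and a smooth periodic field under which the eP model has chaotic firing, while the BS model has a unique rate.*

In summary, the tonic rate calls for an elevated reset, whereas the critical amplitude is set by the true reset. The midpoint choice of [1] gives exactly half the correct critical amplitude.

## Discussion

The two requirements differ for a simple reason. The lasting effect of a spike is a weighted sum, over the refractory period, of how far the clamp pulls the soma below its free trajectory (Eq. 10). The morphology determines the weights, and hence the rate-matching reset. But the weights are always nonnegative, and the pull is always measured from $V_r$. At low rates, a later spike can therefore leave a weaker trace only if the drive falls below $V_r$. Theorem 2 shows that the same bound holds at high rates, where many spikes and dendritic modes interact.

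Theorem 3 uses a waveform adapted to the cell. We do not claim that (1) is sharp among sinusoids, or that the chaotic solutions are attracting. The Ornstein–Uhlenbeck inputs of [1] are unbounded and are not covered, so the corollary does not conflict with the agreement found there in noisy simulations. Exponential spike initiation is also not covered. The spike rule matters: depolarizing spike waveforms can cause bistability even under constant input [8].

Our proofs represent the clamp by a renewal process whose lifetimes are mixtures of exponentials. Monotonicity for such processes is a classical theme [12], and our sign-change argument is in the spirit of total positivity [13]. The passage from bounded count differences to a rate, and the nested-interval construction of chaotic orbits, are standard. The new steps are the contraction (7) and the comparison argument for Theorem 2.

## Methods

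We choose units with $\tau=1$ and $V_r=0$, and write $\Delta=V_T$ and $R=T_{\rm ref}$. The release times are $r_n=t_n+R$. Norms are $\ell^1$ norms, and $y_\pm$ are the positive and negative parts of $y$.

### Modal description of the clamp

The cable operator is self-adjoint for the capacitance-weighted inner product and has discrete spectrum. Eigenfunctions that vanish at the soma neither affect it nor respond to somatic current, so we omit them. This leaves at most one normalized eigenfunction $\psi_i$ per eigenvalue $1+\nu_i$, with $0=\nu_0<\nu_1<\cdots$. The sequence is finite or tends to infinity.

Put $\zeta_i=C_s\psi_i(\text{soma})^2>0$. The slowest mode is retained because its eigenfunction is positive. Parseval's identity for the indicator of the soma gives $\sum\zeta_i=1$. If there is a dendrite, that indicator is not an eigenfunction, so at least two modes remain.

Let $m_i(t)$ be the contribution of mode $i$ to $H-V$. By the Cauchy–Schwarz inequality, $m\in\ell^1$. Set

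$$x=e^tm,\qquad X=\sum_i x_i=e^t(H-V).$$

Outside the clamps, $x_i'=-\nu_ix_i$. We denote this free evolution by $e^{-\nu t}$. Charge withdrawn at the soma adds a multiple of $\zeta$ to $x$. Its effect on $X$ is described by

$$Z(t)=\sum_i\zeta_ie^{-\nu_it},\qquad w=-Z',\qquad \kappa=-w'/w\qquad(t>0).$$

Since $w$ is a positive sum of decaying exponentials, it is log-convex. Hence **$\kappa$ is nonnegative and nonincreasing**. For a point neuron, $w=0$ and we put $\kappa=0$.

Consider the Markov chain that leaves state $i$ at rate $\nu_i$ and then draws its next state from $\zeta$. It does not explode, because its holding times after the first are positive, independent and identically distributed. Let $K_u$ be its semigroup on $\ell^1$. Conditioning on the last jump gives

$$K_uy=e^{-\nu u}y+\int_0^u e^{-\nu(u-v)}\zeta\,j_y(v)\,dv, \tag{3}$$

where $j_y$ is the expected density of jumps, extended linearly to signed $y$. Thus $K_u$ is the evolution under a somatic current that keeps $X$ constant.

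During a clamp starting at time $s$ we must have $X=e^tH$. Therefore, for $0\le u\le R$,

$$x(s+u)=K_u\big[x(s^-)+\Delta e^s\zeta\big]+\int_0^u e^{s+v}F(s+v)K_{u-v}\zeta\,dv. \tag{4}$$

Equivalently,

$$x(s+u)=e^{-\nu u}x(s^-)+\int_{[0,u]}K_{u-v}\zeta\,d\gamma(v), \tag{5}$$

where

$$\gamma(v)=e^{s+v}H(s+v)-\sum_i e^{-\nu_iv}x_i(s^-)$$

and $d\gamma$ includes the atom $\gamma(0)=\Delta e^s$ at zero. Indeed, by (3) each expression is free evolution plus the response to a somatic current, and each has the required sum. The clamped cable problem has only one solution.

By (3) and (5), spike $k$ adds to $X$ the function

$$Y_k(t)=\int_{v\le t}Z(t-v)\,\beta_k(dv),$$

where $\beta_k$ is a finite signed measure on $[t_k,r_k]$. If $\gamma$ is nondecreasing, then $\beta_k\ge0$, and $Y_k$ is nonincreasing after $r_k$.

### Basic estimates

**Lemma 1.** *Let $D=Z*\beta$, where $\beta$ consists of finitely many atoms and an integrable density on a bounded interval ending at $r$. If $D\ge0$ up to time $r$, then $D\ge0$ at all times.*

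*Proof.* The function $e^{-t}D$ is the somatic voltage of a linear cell that starts at zero and receives current only at the soma. By the maximum principle with prescribed somatic value, its whole voltage profile is nonnegative at time $r$. The subsequent free evolution preserves nonnegativity. ∎

**Lemma 2.** *Every solution has the following properties.*

1. *$\|m(t)\|$ is bounded.*
2. *If $F\ge0$, then $\|x_-(t)\|\le\|x(0)\|$ and $X(t)\ge\Delta\zeta_0\sum_{t_n\le t}e^{t_n}-\|x(0)\|$. The same holds if spiking is switched off after some release.*
3. *If $\sup F\le\Delta$, there are only finitely many spikes.*
4. *There is $T_0>0$ with $t_{n+1}-r_n\ge T_0$ for all $n$.*

*Proof.* Iterating (4) gives

$$x(t)=\Pi x(0)+\sum_{t_n\le t}\Delta e^{t_n}\Pi\zeta+\int_{\text{clamps}\,\cap[0,t]}e^sF(s)\,\Pi\zeta\,ds.$$

Each $\Pi$ stands for some product of operators $K_u$ and $e^{-\nu u}$. These are positive contractions, and they never decrease component 0 of a nonnegative vector. This proves (2) of the lemma. Since spikes are at least $R$ apart, it also gives

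$$\|m(t)\|\le\|m(0)\|+\frac{\Delta}{1-e^{-R}}+\sup|F|.$$

For $F$ of either sign, the same representation and $(e^tH)'=e^tF$ give

$$e^tV(t)\le H(0)+\|x(0)\|+\int_0^te^sF_+(s)\,ds-\Delta\zeta_0\sum_{t_n\le t}e^{t_n}.$$

If $F\le\Delta$, sufficiently many spikes therefore keep $V$ strictly below $\Delta$ forever. This proves the third claim.

For the fourth, the operator $e^{-\nu R}$ is compact, and so is the curve $\{K_u\zeta:0\le u\le R\}$. The measures $e^{-s}d\gamma$ have uniformly bounded variation. By (5), the states $m(r_n)$ lie in a compact subset of $\ell^1$. The interval $T=t_{n+1}-r_n$ satisfies

$$\Delta e^T=\int_0^Te^uF(r_n+u)\,du+\sum_i(1-e^{-\nu_iT})\,m_i(r_n).$$

The right side tends to zero as $T\to0$, uniformly in $n$. ∎

### Proof of Theorem 1

Here $H=F>\Delta$. Every solution fires forever, because free evolution takes $V$ to $H$. At release, $\sum m_i=H$. The next spike occurs at the first time $T=T(m)$ at which $\sum e^{-(1+\nu_i)T}m_i=H-\Delta$. By (4), the next release state is

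$$\Phi(m)=e^{-R}K_R\big[e^{-(1+\nu)T}m+\Delta\zeta\big]+H\int_0^Re^{-u}K_u\zeta\,du. \tag{6}$$

**Contraction.** Let $m$ and $\hat m$ both have sum $H$, with $\hat m\ge0$, and put $\hat T=T(\hat m)$. The difference of their states at threshold is

$$y=e^{-(1+\nu)T}(m-\hat m)+\big(e^{-(1+\nu)T}-e^{-(1+\nu)\hat T}\big)\hat m.$$

If $T\ge\hat T$, the second term is nonpositive, so $y_+\le e^{-T}(m-\hat m)_+$. If $T\le\hat T$, the same holds for negative parts. Both $y$ and $m-\hat m$ have sum zero, so the norm of each is twice that of either of its parts. Hence

$$\|\Phi(m)-\Phi(\hat m)\|\le e^{-R-T(m)}\|m-\hat m\|. \tag{7}$$

Thus $\Phi$ is a contraction of the closed simplex $\{m\ge0:\sum m_i=H\}$. Let $m^*$ be its fixed point and $T^*=T(m^*)$. Since (7) allows $m$ to be signed, every solution satisfies

$$\|m(r_n)-m^*\|\le e^{-(r_n-r_1)}\|m(r_1)-m^*\|.$$

The function $T\mapsto\sum e^{-(1+\nu_i)T}m_i^*$ has strictly negative derivative. At $T=t_{n+1}-r_n$ it differs from $H-\Delta$ by at most $\|m(r_n)-m^*\|$. This proves (a).

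**The matching reset.** The point neuron has free interval $T^*$ exactly when $(H-V_r^*)e^{-T^*}=H-\Delta$. Thus $V_r^*<\Delta$, and

$$V_r^*=\sum_i m_i^*\,(1-e^{-\nu_iT^*}).$$

All $m_i^*$ are positive by (6). This proves (b).

As $H\downarrow\Delta$, the state at threshold has norm $H-\Delta\to0$. By (6), $m^*$ converges to the state of a linear cell that starts at zero and whose soma is held at $\Delta$ for time $R$. Moreover $T^*\to\infty$, because $m_0^*e^{-T^*}\le H-\Delta$. Hence $V_r^*\to\Delta-\lim m_0^*$.

For the BS model, that clamp produces at position $\xi$ the voltage

$$\Delta\sum_{j\ge0}\frac{2\lambda^2k_j}{Lb_j}\,(1-e^{-b_jR})\sin(k_j\xi),\qquad k_j=\frac{(j+\frac12)\pi}{L}.$$

Mode 0 is spatially uniform, so $\lim m_0^*$ is the capacitance-weighted mean voltage of soma and cable. Integration gives $q\Delta$, proving (c). ∎

### Proof of Theorem 2

We call the solution with drive $F+\varepsilon$ the *leader*. The other is the *follower*, and its quantities carry a tilde. The idea is to compare both with an auxiliary trajectory in which the leader's spike responses are moved to the follower's spike times.

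We may assume that the follower fires infinitely often. By Lemma 2 and condition (1),

$$\phi:=\sup F-\Delta>0,\qquad \phi\le F\le\phi+\Delta. \tag{8}$$

The leader then fires infinitely often too. Otherwise $X$ would stay bounded while $\tilde X\to\infty$, and the leader would be above threshold at a late spike of the follower.

**Giving the leader a head start.** Let $c$ bound $\|m\|$ and $\|\tilde m\|$, and let $T_0$ be valid for both solutions. Let $X_n$ denote $X$ with spiking switched off after $r_n$. Since $\nu e^{-\nu T_0}\le1/T_0$, Lemma 2 gives, for $t\ge t_{n+1}$,

$$X_n'(t)\le c/T_0,\qquad |X_n'(t)|\le ce^{r_n}/T_0,\qquad |X_n(t)|\le ce^{r_n}. \tag{9}$$

The same holds for the follower.

Choose $s_0\ge0$ such that both cells have fired before $s_0$ and $\phi e^{s_0}>c/T_0$. Choose an integer $b$ with

$$b\Delta\zeta_0>c\,(1+e^R)(1+1/T_0).$$

Fix $s\ge s_0$. Relabel the spikes so that $t_0$ is the leader's last spike up to $s$, and $\tilde t_0$ is the follower's $b$-th spike after $s$. Lemma 2 and (9) have three consequences.

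* **(i)** The leader has $\beta_k\ge0$ for $k\ge1$, because $\gamma'\ge\phi e^t-c/T_0>0$ during these clamps.
* **(ii)** The function $\phi e^t-\tilde X_0(t)$ is increasing for $t\ge\tilde t_1$.
* **(iii)** For $t\ge r_0$ and $t'\ge\tilde r_0$, we have $\tilde X_0(t')-X_0(t)>(c+ce^{s+R})/T_0$.

**The induction.** Put $d_k=\tilde t_k-t_k$ and define

$$X_n^\sharp(t)=\tilde X_0(t)+\sum_{k=1}^nY_k(t-d_k),\qquad D_n=\tilde X_n-X_n^\sharp.$$

Then $D_n=Z*\beta$ for a signed measure $\beta$ supported on the follower's clamps $1,\dots,n$. For $d\ge0$, define

$$f_n^d(t)=\big[\phi(e^d-1)-\varepsilon\big]e^t+X_n(t)-X_n^\sharp(t+d)$$

on the half-line where $t\ge t_{n+1}$ and $t+d\ge\tilde t_{n+1}$. We prove the following for all $n\ge0$.

* **(A)** $d_k\ge0$ for $0\le k\le n$.
* **(B)** $D_n\ge0$.
* **(C)** For every $d\ge0$, wherever $f_n^d(t)\ge0$ we have $(f_n^d)'(t)+\kappa(t-r_n)f_n^d(t)>0$.

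Property (C) gives $f_n^d$ a positive derivative at each of its zeros. Once $f_n^d$ is nonnegative, it therefore stays nonnegative.

For $n=0$, (A) holds by construction and $D_0=0$. By (9) and (iii),

$$(f_0^d)'-f_0^d=X_0'(t)-\tilde X_0'(t+d)+\tilde X_0(t+d)-X_0(t)>0,$$

which gives (C). Now assume (A)–(C) for $n$.

**Step 1: the leader fires first.** Each $Y_k$ with $k\ge1$ is nonincreasing after $r_k$. Hence (A), (B) and (iii) give $\tilde X_n\ge X_n^\sharp\ge X_n$ at time $\tilde t_{n+1}$. This time is later than $r_n$, and the leader's freely continued voltage there is at least $\Delta$. Thus $d_{n+1}\ge0$, which is (A).

**Step 2: comparison during the clamps.** Write $t=t_{n+1}$, $\tilde t=\tilde t_{n+1}$ and $d=d_{n+1}$. The threshold conditions and (B) give

$$X_n(t)=e^t\big(H(t)+\varepsilon-\Delta\big),\qquad X_n^\sharp(\tilde t)\le e^{\tilde t}\big(H(\tilde t)-\Delta\big).$$

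By the upper bound in (8),

$$f_n^d(t)\ge\int_t^{\tilde t}e^v\big(\phi+\Delta-F(v)\big)\,dv\ge0.$$

By (C), $f_n^d\ge0$ on all of $[t,\infty)$.

For $0\le u\le R$, the two clamp conditions are

$$\tilde X_{n+1}(\tilde t+u)=e^{\tilde t+u}H(\tilde t+u),\qquad Y_{n+1}(t+u)=e^{t+u}\big(H(t+u)+\varepsilon\big)-X_n(t+u).$$

Substituting them and using the lower bound in (8),

$$D_{n+1}(\tilde t+u)=f_n^d(t+u)+\int_{t+u}^{\tilde t+u}e^v\big(F(v)-\phi\big)\,dv\ge0.$$

Before $\tilde t$ we have $D_{n+1}=D_n\ge0$. Lemma 1 now gives (B).

**Step 3: preservation of (C).** Let $d\ge0$ be arbitrary, and let $t$ lie in the domain of $f_{n+1}^d$. Put

$$\delta=d-d_{n+1},\qquad \kappa_0=\kappa(t-r_n),\qquad \kappa_1=\kappa(t-r_{n+1})\ge\kappa_0.$$

Then $f_{n+1}^d=f_n^d+g$, where

$$g(t)=Y_{n+1}(t)-Y_{n+1}(t+\delta)=\int_0^\delta\!\!\int w(t+u-v)\,\beta_{n+1}(dv)\,du.$$

Both $t$ and $t+\delta$ exceed $r_{n+1}$, so all arguments of $w$ are positive.

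*Suppose $\delta\ge0$.* Then $g\ge0$. The arguments of $w$ are at least $t-r_{n+1}$, so the monotonicity of $\kappa$ gives $g'+\kappa_1g\ge0$. By (i) and (ii), $f_n^d(t)$ increases with $d$. Step 2 therefore gives $f_n^d(t)\ge f_n^{d_{n+1}}(t)\ge0$. By (C), $(f_n^d)'+\kappa_1f_n^d>0$. Adding the inequality for $g$ proves the claim.

*Suppose $\delta<0$.* Then $g\le0$. The arguments of $w$ are at most $t-r_n$, so $g'+\kappa_0g\ge0$. If $f_{n+1}^d(t)\ge0$, then $f_n^d(t)\ge0$, and (C) yields $(f_{n+1}^d)'+\kappa_0f_{n+1}^d>0$. Replacing $\kappa_0$ by $\kappa_1$ preserves this inequality.

This completes the induction.

**Counts and rates.** We have shown that $t_n\le\tilde t_n$ for all $n$. Hence $\tilde N(s,t]\le N(s,t]+b$ whenever $s_0\le s<t$. Enlarging $b$ covers $s<s_0$.

Now let $F$ have period $P$. Compare a solution that fires infinitely often with its own shift by $kP$, in both directions and with $\varepsilon=0$. The shift has state $e^{-kP}x(t+kP)$, so the same $c$, $T_0$, $s_0$ and $b$ work for every $k\ge0$. Thus $a_l=N(s_0,s_0+lP]$ satisfies

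$$|a_{k+l}-a_k-a_l|\le b,$$

and $a_l/l$ converges by subadditivity. A solution with finitely many spikes has rate zero. The count inequality shows that the rate is independent of the initial state and nondecreasing in $\varepsilon$. ∎

### Proof of Theorem 3

We build a drive with two firing windows per period. The trace left by each spike decides whether the next period is skipped.

**The trace of a spike.** Let $p(u)=(K_u\zeta)_0$. This function is continuous, and it is nondecreasing because state 0 is absorbing. By (5), a spike adds to the nondecaying component $x_0$ the amount

$$\int_{[0,R]}p(R-v)\,d\gamma(v)=\zeta_0\gamma(R)+\int_0^R\gamma(R-u)\,dp(u)=:\int\gamma\,d\sigma. \tag{10}$$

Here $\sigma$ is a nonzero positive measure on $[0,R]$ with no atom at 0.

Choose $\eta>0$ with $\Delta+2\eta<a$ and $\eta(e^R-1)\le\Delta/2$. For small $\delta>0$, choose a smooth function $F_0$ with values in $[-\eta,\Delta+\eta]$ such that:

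* $F_0=\Delta$ outside some bounded interval $(0,t_*)$;
* $F_0=-\eta$ on $[\delta,R]$;
* $F_0-\Delta$ is first nonpositive and then nonnegative, with $\int e^t(F_0-\Delta)\,dt=0$.

The bounded solution of $H_0'+H_0=F_0$ satisfies $H_0\le\Delta$, with equality outside $(0,t_*)$. The choice of $\eta$ gives $H_0>0$ on $[-R,R]$.

For $-R\le\theta\le0$, define

$$A(\theta)=\int e^{\theta+v}H_0(\theta+v)\,d\sigma(v)>0.$$

Its derivative is $\int e^{\theta+v}F_0(\theta+v)\,d\sigma(v)$. Thus $A'(-R)>0$, and $A'(0)<0$ if $\delta$ is small enough. So the maximum of $A$ exceeds both of its end values.

We can therefore choose disjoint compact intervals $\Theta_2<\Theta_1$ in $(-R,0)$ whose images under $A$ contain a common interval. Within that interval, choose disjoint compact intervals $J_1<J_2$ of positive length.

**The periodic drive.** Choose smooth bumps $\chi_1,\chi_2\ge0$ with disjoint supports in $(-R,0)$, that of $\chi_2$ lying to the left. We require that:

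* $\chi_k$ rises with positive derivative to a maximum above $J_k$, and then falls;
* $\Theta_k$ lies in the rising part, and $\chi_k(\Theta_k)$ lies in the interior of $J_k$;
* $\max\chi_1<\min J_2$.

We write $\chi_k^{-1}$ for the inverse on the rising part. For large $P$, let $H$ be the $P$-periodic function with

$$H=H_0+e^{-t}\big(e^{-P}\chi_1+e^{-2P}\chi_2\big)\qquad\text{on }[-R,P-R).$$

On this interval $F=F_0+O(e^{-P})$, so $\operatorname{osc}F<a$. Below, $o(1)$ refers to $P\to\infty$ and is uniform over the states considered.

**One interspike interval.** Suppose a spike occurs at $\theta\in\Theta_1\cup\Theta_2$ with $\|x(\theta^-)\|\le e^{-P/2}$. Then $\gamma(v)=e^{\theta+v}H_0(\theta+v)+o(1)$. By (4) and (10), the release state satisfies

$$\|x\|\le C,\qquad x_0=A(\theta)+o(1),$$

with $C$ independent of $P$.

In (5), split $\gamma$ into the constant $\min\gamma$ and a nonnegative remainder. After release, the constant contributes at least $\zeta_0\min\gamma$ to $X$. The contribution of the remainder is nonnegative by Lemma 1. Hence $X\ge\zeta_0\min\gamma-e^{-P/2}>0$ until the next spike.

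That spike can therefore occur only where $H>\Delta$. This means a time $kP+\theta'$, with $k\ge1$ and $\theta'$ in one of the bumps. The threshold condition there is

$$e^{(k-1)P}\chi_1(\theta')+e^{(k-2)P}\chi_2(\theta')\ge X(kP+\theta').$$

All modes other than 0 decay at rate at least $\nu_1>0$. At these times we thus have $X=A(\theta)+o(1)$ and $X'=o(1)$.

If $A(\theta)\in J_1$, the first crossing is on $\chi_1$, with $k=1$. If $A(\theta)\in J_2$, there is no crossing for $k=1$, and the first is on $\chi_2$, with $k=2$. In both cases

$$\theta'=\chi_k^{-1}\big(A(\theta)\big)+o(1). \tag{11}$$

The crossing is transversal, so its time and state depend continuously on the preceding ones. After the time origin is moved by $kP$, the new state has norm at most $Ce^{-P}\le e^{-P/2}$.

**Prescribing the sequence.** Start at time $-R$ with $x_0=e^{-P}\xi$, where $\xi\in J_1$, and with all other components zero. The first spike occurs at $\chi_1^{-1}(\xi)$. Some compact interval of values $\xi$ is mapped onto $\Theta_1$ in this way.

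Suppose that the phase $\theta$ of spike $n$ maps a compact parameter interval continuously onto $\Theta_1$ or $\Theta_2$. Put $k=k_n$. Then $A(\theta)$ maps some compact subinterval onto $J_k$. The interval $\chi_k^{-1}(J_k)$ contains $\Theta_k$ in its interior. By (11), the next phase therefore maps a further compact subinterval onto $\Theta_k$, and the next spike comes $k$ periods later.

The same large $P$ works at every step. Any parameter in the intersection of these nested intervals realizes the sequence $(k_n)$. Finally, the averages $(k_1+\dots+k_n)/n$ can be made to converge to any number in $[1,2]$, or not to converge. ∎

### Proof of the Corollary

The tonic rate of a point neuron increases strictly with its reset, so (a) follows from Theorem 1(b).

For (b), apply Theorem 3 to the point neuron with reset $V_r'$, taking $a=V_T-V_r>V_T-V_r'$. The resulting drive satisfies (1) for the BS model, whose rate is therefore unique by Theorem 2.

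It remains to realize this drive. A constant somatic current supplies its mean. The transfer function $B(\omega)/E_1$ in (2) is continuous. It has no zeros, because $\operatorname{Re}z>0$, and it tends to $-g_i$ as $|\omega|\to\infty$. Its reciprocal is thus bounded. Dividing the nonconstant Fourier coefficients of $G_sF$ by this transfer function gives the required smooth periodic field. ∎
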